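\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\es}{e_{\mathrm s}}
\newcommand{\ef}{e_{\mathrm f}}

\begin{document}
\title[Reversible Hidden Markov Chains]{Entropy Loss and Smoothing Error for reversible Hidden Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pass a finite-valued function of a stationary reversible Markov chain through a memoryless channel whose matrix has positive entries and distinct rows. We show that an input of small entropy rate $h$ loses at least $ch/\log(1/h)$ of it, and that optimal smoothing improves on optimal filtering by at most a logarithmic factor. The constants depend only on the channel, and chains with rare transitions show that both orders are sharp. The comparison of filtering with smoothing is also proved for bounded, mean-square continuous functions of stationary reversible Markov processes observed in white noise.
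\end{abstract}

\maketitle

Let $(Z_n)_{n\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, let $f$ be a measurable map from that space to a finite set $S$, and put $X_n=f(Z_n)$. Let $(Y_n)$ be the output when $(X_n)$ is sent through a memoryless channel with a finite output alphabet and matrix $Q$ (so that, given $Z$, the $Y_n$ are independent and $Y_n=j$ with probability $Q_{X_nj}$). We call the channel \emph{positive} if every entry of $Q$ is positive and, following Peres and Quas \cite{PQ}, \emph{statistically distinguishing} if no two rows of $Q$ coincide.

The chain is \emph{reversible} if $(Z_0,Z_1)$ and $(Z_1,Z_0)$ have the same law. In general, its \emph{entropy production} $\sigma$ is the Kullback--Leibler divergence of the first of these laws from the second. Nothing is assumed about the number of hidden states, irreducibility or mixing.

Entropies of random variables are written $H$, entropy rates are written $h$, and logarithms are natural. The entropy lost in the channel is $h(X|Y)=h(X,Y)-h(Y)$. If $\pi$ is the law of $X_0$ and $H_{\text{chan}}(i)$ is the entropy of row $i$ of $Q$, then
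\begin{equation*}
h(Y)=h(X)+\sum_i\pi_iH_{\text{chan}}(i)-h(X|Y),
\end{equation*}
so a lower bound for the loss is an upper bound for $h(Y)$. The \emph{smoothing error} $\es$ is the least probability of error in guessing $X_0$ from all of $Y$. The \emph{filtering error} $\ef$ is the least probability of error in guessing it from $(Y_n)_{n\le0}$. We use the continuous increasing function $\psi(x)=x\log(2+1/x)$, with $\psi(0)=0$.

\begin{thm}\label{thm:main}
Let the channel be positive and statistically distinguishing. There are constants $c,C>0$, depending only on $Q$, such that for every stationary reversible chain $Z$ and every $f$,
\begin{equation}\label{eq:loss}
\min\{h(X|Y),\,\es\}\ge \frac{c\,h(X)}{\log(2+1/h(X))}
\end{equation}
(the right side being $0$ if $h(X)=0$), and
\begin{equation}\label{eq:gap}
\es\le\ef\le C\psi(\es).
\end{equation}
\end{thm}

A weaker bound holds whenever the entropy production is finite, even if the decoder is told every symbol but one.

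\begin{thm}\label{thm:prod}
Let the channel be positive and put $\theta=\min_{i,i',j}Q_{ij}/Q_{i'j}$. Suppose that $\sigma<\infty$ and $p=\PP(X_{-1}\ne X_1)>0$. Then every rule for guessing $X_0$ from $Y_0$ and $(X_n)_{n\ne0}$ errs with probability at least
\begin{equation}\label{eq:prod}
\frac{\theta p}{2}\exp\left(-1-\frac{4h(X)+2\sigma}{p}\right).
\end{equation}
In particular, $H(X_0|(X_n)_{n\ne0})>0$.
\end{thm}

In continuous time the signal need not be finite-valued.

\begin{thm}\label{thm:white}
Let $(Z_t)_{t\in\mathbb R}$ be a stationary reversible Markov process on a standard Borel space, and suppose that $X_t=f(Z_t)$ takes values in $[-1,1]$ and is continuous in mean square. Let $dY_t=\sqrt\gamma\,X_t\,dt+dB_t$, where $\gamma>0$ and $B$ is an independent Brownian motion. Let $\mathrm{mmse}$ and $\mathrm{cmmse}$ be the least mean square errors in estimating $X_0$ from the increments of $Y$ on $\mathbb R$ and on $(-\infty,0]$ respectively. Then, with an absolute constant $C$,
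\begin{equation*}
\mathrm{mmse}\le\mathrm{cmmse}\le C\psi(\mathrm{mmse}).
\end{equation*}
\end{thm}

The closest earlier result is that of Peres and Quas \cite{PQ}, which sharpened estimates of Nair, Ordentlich and Weissman \cite{NOW} and Chigansky \cite{Chigansky}. There $X$ is itself a finite Markov chain, with irreducible transition matrix $I+pA$ for a fixed $A$. For the channels of Theorem \ref{thm:main}, they proved that $h(X|Y)=\Theta(p)$ as $p\to0$, while $h(X)=\Theta(p\log(1/p))$. They also contrasted the smoothing error, which is $O(p)$ (see also Shue, Anderson and De Bruyne \cite{SAB}), with the filtering error, which is of order $p\log(1/p)$ by work of Khasminskii and Zeitouni \cite{KZ}. Two-state chains are reversible, so these results show that \eqref{eq:loss} and the upper bound in \eqref{eq:gap} are sharp up to constants. Theorem \ref{thm:main} thus says that, among reversible sources, chains with rare transitions resist noise best and gain most from smoothing.

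The lower bound for $h(X|Y)$ in \cite{PQ} comes from the explicit law of $X_0$ given its two neighbours. That argument is unavailable for a function of a Markov chain, since distant symbols may act as checks on $X_0$. Indeed, without reversibility \eqref{eq:loss} is false. A concatenation of independent codewords, with a uniform random phase, is a function of a finite Markov chain, and Shannon's coding theorem allows $h(X|Y)\to0$ with $h(X)$ bounded away from zero. Ornstein and Weiss \cite{OW} showed that every ergodic finite-valued process is even isomorphic to a bilaterally deterministic one. For such a process the erasure entropy $H(X_0|(X_n)_{n\ne0})$ of \cite{VW} vanishes; see \cite{EV}. By Theorem \ref{thm:prod}, a bilaterally deterministic function of a chain with finite entropy production must have period two. The exponential dependence on $\sigma$ in \eqref{eq:prod} is necessary: a walk round a triangle that steps backwards with small probability $\eta$ has $\sigma\sim\log(1/\eta)$, and $X_0$ can be guessed from $X_{-1}$ with error $\eta$.

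For linear problems, a universal bound on the gain from smoothing was given by Anderson and Chirarattananon \cite{AC}. For general signals in white noise, Guo, Shamai and Verd\'u \cite{GSV} proved that $\mathrm{cmmse}$ is the average of $\mathrm{mmse}$ over signal-to-noise ratios in $[0,\gamma]$. Their identity does not bound $\mathrm{cmmse}$ from above by the value of $\mathrm{mmse}$ at $\gamma$. For the random telegraph signal the two errors have orders $(\log\gamma)/\gamma$ and $1/\gamma$ as $\gamma\to\infty$ (see \cite{Yao,GSV}), so Theorem \ref{thm:white} is also sharp up to the constant. We know of no earlier bounds of these kinds that are uniform over all hidden chains.

We now outline the argument. A decoder must make mistakes if the source produces pairs of sequences that differ in few places and have comparable probabilities. We obtain such pairs by making the sequence retrace a step, replacing $ab$ by $abab$. Doing this at one place or at a later place gives two sequences that differ only near the transitions in between. The hidden chain may be very unlikely to retrace a step, but for $X$ the mean cost in log-likelihood is at most $2h(X)+\sigma$. This already gives Theorem \ref{thm:prod}. The insertion of a backward step is adapted from Sa\u glam's proof \cite{Saglam} of the Erd\H os--Simonovits inequality for walks. The accounting of its cost is related to the non-predictive information of \cite{SSBC}.

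When transitions have density $p$, the cost per transition can be of order $\log(1/p)$, and using this directly loses a power of $p$. For Theorem \ref{thm:main} we show that a gap of length $\tau$ between transitions absorbs about $\log\tau$ of the cost, which leaves very little over. Hence a small group of transitions between two long gaps can be moved by two sites, forcing an error. Larger groups are handled by reflection positivity (compare \cite{FILS}). Reflecting them produces either many small groups, or many groups lying in a periodic background so long that the noise hides them. In continuous time this last step is unnecessary, since a group can be moved by an arbitrarily small amount.

We use the following notation. A site $n$ is a \emph{transition} of $x\in S^{\mathbb Z}$ if $x_{n-1}\ne x_{n+1}$. (We compare sites two apart because a reversible chain can alternate deterministically.) \emph{Edge} $n$ joins sites $n$ and $n+1$, and its \emph{colour} is the set $\{x_n,x_{n+1}\}$. The transitions are exactly the sites at which the colour changes. A \emph{run} is the block of edges between consecutive transitions. Along a run $x$ has period two, which includes the case that it is constant. Define $\iota_nx$ by
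\begin{equation*}
(\iota_nx)_j=x_j\quad(j\le n+1),\qquad (\iota_nx)_j=x_{j-2}\quad(j\ge n+2).
\end{equation*}
This lengthens the run containing edge $n$ by two. For $n<n'$, the sequences $\iota_nx$ and $\iota_{n'}x$ differ exactly at the sites $t+1$ for which $t$ is a transition of $x$ in $(n,n']$.

Write $h=h(X)$ and $p=\PP(X_{-1}\ne X_1)$. If $p>0$, let $\PP^0$ and $\EE^0$ denote conditioning on a transition at $0$. Under $\PP^0$, list the transitions as $\cdots<t_{-1}<t_0=0<t_1<\cdots$ and let $\tau_i=t_{i+1}-t_i$ be the length of run $i$. The measure $\PP^0$ is invariant under moving the origin to $t_i$, and Kac's lemma gives $\EE^0\tau_0\le1/p$. Neither fact needs ergodicity. In the first proof, $c$ and $C$ are positive constants that depend only on $Q$ and may change from line to line.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin by reducing the theorem to one estimate for finite chains. If the input to the channel has law $\nu$, the mutual information between input and output is
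\begin{equation}\label{eq:pinsker}
\sum_i\nu_iD_{\mathrm{KL}}(Q_i\|\nu Q)\ge c\,(1-\max_i\nu_i).
\end{equation}
This follows from Pinsker's inequality, since at most one row is closer to $\nu Q$ than half the least distance between rows. Hence
\begin{equation}\label{eq:efh}
h\ge h(Y)-h(Y|X)=I(X_0;Y_0|(Y_n)_{n<0})\ge c\,\ef.
\end{equation}
Let $Y'$ be a second, conditionally independent output, and let $\es'$ be the smoothing error for the positive channel with output $(Y,Y')$. Then \eqref{eq:pinsker} also gives
\begin{equation*}
h(X|Y)\ge h(Y'|Y)-h(Y'|X)\ge I(X_0;Y'_0|Y,(Y'_n)_{n\ne0})\ge c\,\es'.
\end{equation*}
It is therefore enough to prove $h\le C\psi(\es)$ for every positive channel. Inverting $\psi$ then gives \eqref{eq:loss}, and \eqref{eq:efh} gives \eqref{eq:gap}. If $p=0$ then $h=0$, so we assume $p>0$.

A long block of $X$ is described by its first two symbols, the lengths of its runs, and the new symbol at each transition. Coding the length $t$ with probability proportional to $1/(t\log^2(16t))$ shows that
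\begin{equation}\label{eq:code}
h\le p\,(\EE^0\log\tau_0+Cb),\qquad\text{where } b=\EE^0\log\log(16\tau_0)\ge1.
\end{equation}
In particular $h\le Cp\,\EE^0\log(2\tau_0)$, and it suffices to prove
\begin{equation}\label{eq:target}
p\,\EE^0\log(2\tau_0)\le C\psi(\es).
\end{equation}

Let $\mu$ be the law of $Z_0$ and let $P$ be the transition operator. Take increasing finite partitions of the state space that refine the one given by $f$ and generate the $\sigma$-algebra, and let $E_k$ be the corresponding conditional expectations. The operators $E_kPE_k$ define finite reversible chains and converge strongly to $P$ on $L^2(\mu)$. So the finite-dimensional laws of the resulting $S$-valued processes converge to those of $X$. Under such convergence the left side of \eqref{eq:target} is lower semicontinuous, being a non-negative combination of cylinder probabilities. The error $\es$ is upper semicontinuous, being an infimum over finite windows. We may thus assume that the state space is finite and that $\mu$ is everywhere positive.

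\smallskip
We next compute the cost of retracing a step. For later use, this paragraph and the next assume only that $\sigma<\infty$. Let $P^*$ be the adjoint of $P$ on $L^2(\mu)$, and put
\begin{gather*}
\alpha_n(z)=\frac{\PP(Z_n=z|X_{-\infty}^n)}{\mu(z)},\qquad
\beta_n(z)=\frac{\PP(Z_n=z|X_n^\infty)}{\mu(z)},\\
u_n=\frac{(P^*\alpha_n)(Z_{n+1})}{\alpha_n(Z_n)},\quad
v_n=\frac{(P\beta_{n+1})(Z_n)}{\beta_{n+1}(Z_{n+1})},\quad
w_n=\frac{\mu(Z_{n+1})P(Z_{n+1},Z_n)}{\mu(Z_n)P(Z_n,Z_{n+1})}.
\end{gather*}
Let $U=X_{-\infty}^0$ and $V=X_1^\infty$. Relative to the product of the marginal laws of $U$ and $V$ with counting measure, $(U,Z_0,Z_1,V)$ has density $\alpha_0(z)\mu(z)P(z,z')\beta_1(z')$. Multiplying by $u_0v_0w_0$ gives at most
\begin{equation*}
(P^*\alpha_0)(z')\,\mu(z')P(z',z)\,(P\beta_1)(z),
\end{equation*}
which is the density of $(X_{-\infty}^0,Z_1,Z_2,X_3^\infty)$ at $(U,z',z,V)$. The concatenation $U,f(Z_1),f(Z_0),V$ is $\iota_0X$. Put $a_n=-\EE(\log(u_nv_nw_n)|X)$. By Jensen's inequality and stationarity, every measurable $G\ge0$ satisfies
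\begin{equation}\label{eq:insert}
\EE\big(e^{-a_n}G(\iota_nX)\big)\le\EE G(X).
\end{equation}

Let $d_n=-\EE(\log u_n|X)$ and $d'_n=-\EE(\log v_n|X)$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
u_n=\frac{\alpha_{n+1}(Z_{n+1})}{\alpha_n(Z_n)}\,\PP(X_{n+1}|X_{-\infty}^n),
\end{equation}
where the last factor is the conditional probability of the symbol that occurs. Hence $\EE d_n=h$. Given $X$ and $Z_{n+1}=z'$, the state $Z_n$ has law $P^*(z',z)\alpha_n(z)/(P^*\alpha_n)(z')$, so $\EE(u_n|X)\le1$. Applying the same reasoning in reversed time, we obtain
\begin{equation}\label{eq:cost}
d_n,\,d'_n\ge0,\qquad \EE d_n=\EE d'_n=h.
\end{equation}

\smallskip
We return to reversible chains, for which $P^*=P$ and $a_n=d_n+d'_n$, and show that long runs absorb nearly all of the cost. Assign to run $i$ the costs
\begin{equation*}
D_i=\sum_{n=t_i-1}^{t_{i+1}-2}d_n,\qquad D'_i=\sum_{n=t_i+1}^{t_{i+1}}d'_n.
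\end{equation*}
We claim that
\begin{equation}\label{eq:absorb}
\EE^0(\tau_0e^{-D_0})\le2,\qquad \EE^0(\tau_0e^{-D'_0})\le2.
\end{equation}
Fix a colour. Let $A(z,z')=P(z,z')$ if $\{f(z),f(z')\}$ is that colour, and $A(z,z')=0$ otherwise. Then $A$ is self-adjoint on $L^2(\mu)$. Put $q=1-A1$. The event $R_t$ that a run of this colour and of length $t$ starts at $0$ has probability $m_t=\langle q,A^tq\rangle$.

Let $T=A^{t-1}(P-A)$. On $R_t$, iterating Bayes' rule as in \eqref{eq:bayes} gives
\begin{equation*}
u_{-1}\cdots u_{t-2}\le\frac{(T\alpha_{-1})(Z_{t-1})}{\alpha_{-1}(Z_{-1})},
\end{equation*}
because $T$ counts, read backwards, every hidden path with the observed symbols $X_{-1}^{t-1}$. Given $X_{-\infty}^{-1}$, the event $R_t\cap\{Z_{-1}=z',Z_{t-1}=z\}$ has probability $\mu(z)T(z,z')\alpha_{-1}(z')(Aq)(z)$. Since $\EE\alpha_{-1}(z')=1$ and $T1=A^{t-1}q$, we get
\begin{equation*}
\EE(u_{-1}\cdots u_{t-2};R_t)\le\langle(A^{t-1}q)^2,Aq\rangle.
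\end{equation*}
For $t=1$ this is at most $m_1$. For $t\ge2$, let $g=A^{t-1}q$. We have $Aq\le q+Aq=1-A^21$, and $\langle g,A^2g\rangle\le\langle g^2,A^21\rangle$ by symmetry. Therefore
\begin{equation*}
\langle g^2,Aq\rangle\le\langle g,g\rangle-\langle g,A^2g\rangle=m_{2t-2}-m_{2t}.
\end{equation*}
Multiplying by $t$ and summing by parts gives a total of at most $2\sum_{t\ge1}m_t$. The sum of this over the colours is $2p$. Jensen's inequality now yields the first bound in \eqref{eq:absorb}, and the second is its time reversal.

Each $d_n$ is assigned to at most one run, so $\EE^0D_0\le h/p$ by \eqref{eq:cost}, and likewise for $D'_0$. Put $\xi_i=(D_i-\log\tau_i)^++(D'_i-\log\tau_i)^+$. Using $x^+\le x+e^{-x}$ with \eqref{eq:code} and \eqref{eq:absorb}, we find
\begin{equation}\label{eq:excess}
\EE^0\xi_i\le Cb.
\end{equation}

\smallskip
We now turn these estimates into decoding errors. Let $\rho_i$ be the average of $e^{-a_n}$ over the edges of run $i$. Apply \eqref{eq:insert} to $G$ times the indicator that a run of length $t+2$ starts at $0$, average over $0\le n<t$, and sum over $t$. This gives
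\begin{equation}\label{eq:stretch}
\EE^0\big(\rho_0\,G(\iota_0X)\big)\le\EE^0G(X).
\end{equation}
Fix an optimal smoother $\hat X$ that commutes with the shift. For $x\in S^{\mathbb Z}$, let $\epsilon_n(x)$ be the probability that $\hat X_n\ne x_n$ when $x$ is sent. Thus $\EE\epsilon_n(X)=\es$. Put $\eta=\es/p$ and $\theta=\min Q_{ij}/Q_{i'j}$. If $x$ and $x'$ differ at $k$ sites, each of their output laws is at least $\theta^k$ times the other. At any site $n$ where they differ, it follows that
\begin{equation}\label{eq:twopoint}
\epsilon_n(x)+\epsilon_n(x')\ge\theta^k.
\end{equation}

Under $\PP^0$, the sequences $\iota_0X$ and $\iota_{t_k}X$ differ at $k$ sites, one of which is $t_k+1$. In $\iota_0X$ this site lies just before the $k$th transition. So \eqref{eq:stretch}, with $G(x)=\epsilon_{t_k(x)-1}(x)$, gives $\EE^0(\rho_0\epsilon_{t_k+1}(\iota_0X))\le\EE^0\epsilon_{-1}(X)\le\eta$. Moving the origin to $t_k$ and taking $G=\epsilon_1$ gives $\EE^0(\rho_k\epsilon_{t_k+1}(\iota_{t_k}X))\le\eta$. By \eqref{eq:twopoint},
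\begin{equation}\label{eq:pair}
\theta^k\,\EE^0\min(\rho_0,\rho_k)\le2\eta\qquad(k\ge1).
\end{equation}

If $\tau_0\ge4$, the $a_n$ with $1\le n\le\tau_0-2$ sum to at most $2\log\tau_0+\xi_0$. Jensen's inequality then gives $\rho_0\ge\frac12\exp(-2-2\xi_0/\tau_0)$. Thus $\rho_i\ge c$ if $\tau_i\ge\ell\ge4$ and $\xi_i\le\ell$. From \eqref{eq:excess} and \eqref{eq:pair} we deduce that, for $\ell\ge4$,
\begin{equation}\label{eq:short}
s(\ell):=\sum_{k=1}^5\PP^0(\tau_0\ge\ell,\ \tau_k\ge\ell)\le C(\eta+b/\ell).
\end{equation}

\smallskip
The next step uses reflection to compare $s(\ell)$ with $r(\ell)=\PP^0(\tau_0\ge\ell)$. For sets $\mathcal A,\mathcal B$ of one-sided sequences $(x_0,x_1,\ldots)$, put
\begin{equation*}
[\mathcal A,\mathcal B]=\PP\big((X_{-n})_{n\ge0}\in\mathcal A,\ (X_n)_{n\ge0}\in\mathcal B\big).
\end{equation*}
Given $Z_0$, the two sequences are independent and have the same law. Hence $[\mathcal A,\mathcal B]^2\le[\mathcal A,\mathcal A][\mathcal B,\mathcal B]$. For $j\ge1$, let $\mathcal A_j$ consist of the one-sided sequences whose first or second transition, among the sites $1,2,\ldots$, is at $j$. Let $\mathcal B_j\subset\mathcal A_j$ consist of those in which the run starting at $j$ has length at least $\ell$.

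On the event measured by $[\mathcal A_j,\mathcal A_j]$ there are transitions at $\pm j$, with at most three others between them. Moving the origin to $-j$ therefore gives $t_i=2j$ for some $1\le i\le4$. Summing over $j$, we obtain
\begin{equation}\label{eq:diag}
\sum_j[\mathcal A_j,\mathcal A_j]\le4p,\qquad \sum_j[\mathcal B_j,\mathcal B_j]\le p\,s(\ell).
\end{equation}
Under $\PP^0$, cut the sequence at $m=\lfloor t_{-2}/2\rfloor$, and let $j=-m$ and $j'=m-t_{-2}$. Then $j'\ge1$ and $j'\in\{j-1,j\}$. The sequence $X^-=(X_{m-n})_{n\ge0}$ lies in $\mathcal A_{j'}$, and $(X_{m+n})_{n\ge0}$ lies in $\mathcal B_j$ if $\tau_0\ge\ell$. For any sets $\mathcal E_i\subset\mathcal A_i$, moving the origin to $m$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:reflect}
\begin{split}
p\,\PP^0(\tau_0\ge\ell,\ X^-\in\mathcal E_{j'})
&\le\sum_{i\ge1}\big([\mathcal E_i,\mathcal B_i]+[\mathcal E_i,\mathcal B_{i+1}]\big)\\
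&\le2\Big(p\,s(\ell)\sum_{i\ge1}[\mathcal E_i,\mathcal E_i]\Big)^{1/2}.
\end{split}
\end{equation}
Taking $\mathcal E_i=\mathcal A_i$ shows that $r(\ell)\le4\sqrt{s(\ell)}$.

Let $L=\log(16/p)$. We can now prove the preliminary bound
\begin{equation}\label{eq:prelim}
\eta\ge c/(\log L)^2.
\end{equation}
We have $b=\log\log16+\int_1^\infty r(t)\,dt/(t\log(16t))$. Use $r(t)\le1$ for $t\le4b$, and $r(t)\le1/(pt)$ for $t\ge1/p$. In between, \eqref{eq:short} gives $r(t)\le C\sqrt\eta+C\sqrt{b/t}$. The result is
\begin{equation*}
b\le\log\log(64b)+C+C\sqrt\eta\,\log L.
\end{equation*}
So either \eqref{eq:prelim} holds or $b\le C$. In the second case, use the bound
\begin{equation*}
\log(1/\rho_i)\le D_i+D_{i+1}+D'_{i-1}+D'_i\le\sum_{|j-i|\le1}(2\log\tau_j+\xi_j).
\end{equation*}
Markov's inequality for $\log\log(16\tau_j)$ and $\xi_j$ shows that $\min(\rho_0,\rho_1)\ge c$ with $\PP^0$-probability at least $1/2$. Then \eqref{eq:pair} gives $\eta\ge c$, and \eqref{eq:prelim} holds in this case too.

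\smallskip
When $p$ is bounded away from zero, \eqref{eq:prelim} implies \eqref{eq:target}. We may therefore assume that $p$ is small, in terms of $Q$. Set
\begin{equation*}
\ell=\lceil L^{1/8}\rceil,\qquad W=\ell^2,\qquad M=\lceil e^{\sqrt L}\rceil,\qquad N=M-W.
\end{equation*}
Jensen's inequality gives $b\le\log L$. So by \eqref{eq:short} and \eqref{eq:prelim},
\begin{equation}\label{eq:small}
s(\ell)+1/\ell\le C\eta.
\end{equation}
Call a transition $t$ \emph{isolated} if, for some sequence $\omega$ of period two, $X_n=\omega_n$ whenever $2W\le|n-t|\le N$. We show that the noise hides such transitions, in the sense that
\begin{equation}\label{eq:isolated}
\zeta:=\PP^0(0\text{ is isolated})\le C\eta.
\end{equation}

Let $K=1+\lceil\theta^{-8W}\rceil$ and $J=2WK$, and put
\begin{equation*}
X^{(i)}=\iota_0^{2Wi}\,\iota_{N-1}^{J-2Wi}X\qquad(0\le i<K).
\end{equation*}
By \eqref{eq:insert} and \eqref{eq:cost}, the laws of $\iota_nX$ and $X$ are within $\EE(1-e^{-a_n})\le2h$ in total variation. Applying a map does not increase this distance, so the laws of $X^{(i)}$ and $X$ are within $2Jh$. Consequently there is a set $\Omega_i$, with $\PP(X^{(i)}\notin\Omega_i)\le4Jh$, on which the first law is at most twice the second. Let $\Gamma$ be the event that $X^{(i)}\in\Omega_i$ for all $i$.

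Let $\nu$ be the number of isolated transitions in $[2W+1,N-2W-1]$, and suppose that $\nu>0$. Then $X$ agrees on $[0,N]$ with a sequence $\omega$ of period two, except on a set $B\subset[2,N-2]$ of diameter less than $4W$. Every transition counted by $\nu$ is adjacent to a point of $B$, so $\nu\le2|B|\le8W$. The $X^{(i)}$ are obtained from one common sequence, equal to $\omega$ on $[0,N+2J]$, by changing it on the disjoint sets $B+4Wi$. Any two of them differ at no more than $8W$ sites.

Let $n\in B+4Wi$. A guess at $n$ that is correct for $X^{(i)}$ is wrong for all the other $X^{(j)}$. Hence
\begin{equation*}
\sum_{j=0}^{K-1}\epsilon_n(X^{(j)})\ge\epsilon_n(X^{(i)})+(K-1)\theta^{8W}\big(1-\epsilon_n(X^{(i)})\big)\ge1.
\end{equation*}
There are $K|B|$ such sites $n$, so
\begin{equation*}
\nu\le\frac2K\sum_{j=0}^{K-1}\sum_{n=0}^{N+2J}\epsilon_n(X^{(j)}).
\end{equation*}
Using this bound on $\Gamma$, and $\nu\le8W$ off $\Gamma$, gives
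\begin{equation*}
(N-4W-1)\,p\zeta=\EE\nu\le4(N+2J+1)\es+32WKJh.
\end{equation*}
Here $h\le CpL$ and $WKJ\le\exp(CL^{1/4})$. Therefore $\zeta\le C\eta+Ce^{-\sqrt L/2}$, and \eqref{eq:isolated} follows from \eqref{eq:prelim}.

\smallskip
It remains to bound the frequency of very long runs. Suppose that $\tau_0\ge M$, and let $k\ge1$ be the first index with $\tau_k\ge\ell$. The case $k\le2$ has $\PP^0$-probability at most $s(\ell)$. Kac's lemma for the sequence of runs gives $\EE^0(k;\tau_0\ge\ell)\le1$, so the case $k>\ell$ has probability at most $1/\ell$.

If $3\le k\le\ell$, then $t_k-t_1\le W$. Move the origin to $t_k$; the resulting events are disjoint for different $k$. The run of length at least $M$ now ends within distance $W$ to the left of the cut $m$. So $j'\le W$, and $X^-$ agrees on $[W,M]$ with one of the $|S|^2$ sequences $\omega$ of period two.

Fix $\omega$. For $i\le W$, let $\mathcal E_i$ consist of the sequences in $\mathcal A_i$ that agree with $\omega$ on $[W,M]$, and let $\mathcal E_i$ be empty for $i>W$. Since $\omega_{-n}=\omega_n$, the transition at $-i$ is isolated on the event measured by $[\mathcal E_i,\mathcal E_i]$. The argument for \eqref{eq:diag} thus gives $\sum_i[\mathcal E_i,\mathcal E_i]\le4p\zeta$. Combining \eqref{eq:reflect}, \eqref{eq:small} and \eqref{eq:isolated}, we obtain
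\begin{equation*}
r(M)\le s(\ell)+1/\ell+4|S|^2\sqrt{s(\ell)\zeta}\le C\eta.
\end{equation*}
Using $r(t)\le1/(pt)$ and \eqref{eq:prelim} once more,
\begin{equation*}
\EE^0\log(2\tau_0)=\log2+\int_1^\infty\frac{r(t)}t\,dt\le\log(2M)+L\,r(M)+1\le C\eta L.
\end{equation*}
The left side of \eqref{eq:target} is therefore at most $C\es L$, which proves \eqref{eq:target} when $\es\le p$. When $\es>p$, the left side is at most $p\log(2/p)\le C\psi(p)\le C\psi(\es)$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prod}]
Let $\delta$ be the least error probability. In the approximation by finite chains used above, the entropy production does not increase, $p$ converges, and $h$ and $\delta$ are upper semicontinuous. So we may take the state space to be finite, and then \eqref{eq:insert} and \eqref{eq:cost} hold.

We have $\EE\log w_n=-\sigma$ and $\EE w_n\le1$. For an event $A$ determined by $X$, the inequality $\log w\le w-1$ gives
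\begin{equation*}
\EE(a_n;A)\le2h+\sigma+\EE(\log w_n;A^c)\le2h+\sigma+\PP(A).
\end{equation*}
Split the event $\{X_{-1}\ne X_1\}$ according to which of $a_{-1}$ and $a_0$ is larger. This yields $\EE^0\max(a_{-1},a_0)\le1+(4h+2\sigma)/p$.

Let $\epsilon_1(x)$ now denote the error probability of the optimal rule at site $1$ when $x$ is sent. If $0$ is a transition, then $\iota_{-1}X$ and $\iota_0X$ differ only at site $1$. The rule is told the same other symbols in both cases, so \eqref{eq:twopoint} holds with $k=1$. Applying \eqref{eq:insert} with $G=\epsilon_1$ and $n=-1,0$ gives
\begin{equation*}
2\delta\ge\theta p\,\EE^0\exp(-\max(a_{-1},a_0)),
\end{equation*}
and Jensen's inequality proves \eqref{eq:prod}. In particular $X_0$ is not a function of the other symbols, which is the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:white}]
We take a measurable version of $X$, rescale time so that $\gamma=1$, and write $\kappa=\mathrm{cmmse}$ and $\delta=\mathrm{mmse}$. Clearly $\delta\le\kappa$. Constants in this proof are absolute, and $\|\cdot\|_J$ is the norm of $L^2(J)$. An \emph{observation} of a signal means that signal with independent white noise added. By Pinsker's inequality, observations of two fixed signals at $L^2$ distance $d$ have laws within $d/2$ in total variation.

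For an interval $J$, put $V(J)=\min_{m\in\mathbb R}\|X-m\|_J^2$. This is monotone and superadditive in $J$, and $V(J)\le|J|$. Call a dyadic interval $J$ \emph{active} if $V(3J)>1$, where $3J$ is the concentric interval of three times the length. The parent of an active interval is active. Throughout, $s$ ranges over the integer powers of $2$. The \emph{rate} of a family of dyadic intervals is their expected number per unit time. Active intervals of length $s$ have rate $n_s=\PP(V([0,3s])>1)/s$, and we put $\Lambda=\sum_sn_s\le4$. We shall prove that
\begin{equation}\label{eq:two}
\kappa\le C\Lambda\qquad\text{and}\qquad\Lambda\le C\psi(\delta).
\end{equation}

The first inequality is a tree coding argument of the kind used in \cite{CDDD}. Let $T$ be a large power of $2$, and partition $[0,T]$ into its maximal inactive dyadic subintervals. The expected number of pieces is at most $1+\Lambda T$. Adjacent pieces have lengths within a factor of two, since otherwise the triple of the larger would contain the triple of the active parent of the smaller. The triple of the larger contains both pieces. Hence the means of $X$ on a piece $J$ and on its neighbour differ by at most $C|J|^{-1/2}$.

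On each piece $J$, let $g$ equal the mean of $X$ rounded to a multiple of $|J|^{-1/2}$. The dyadic tree and the successive values of $g$ can be coded with a bounded number of bits per piece, apart from $C\log T$ bits for the first value. Also $\|X-g\|_J^2\le2$ on each piece. Duncan's theorem \cite{Duncan} says that the mutual information on $[0,T]$ is half the integral of the mean square error of the filter started at time $0$. Therefore
\begin{equation*}
\kappa T/2\le I(X;Y_{[0,T]})\le H(g)+\tfrac12\EE\|X-g\|_{[0,T]}^2\le C(\Lambda T+\log T),
\end{equation*}
which proves the first inequality of \eqref{eq:two}.

For the second, we may assume that $Z$ has finitely many states. To see this, sample $Z$ at spacing $1/n$ and run the sampled chain on a Poisson clock of rate $n$. Then approximate that chain by finite ones as before, replacing $f$ by $E_kf$. By mean-square continuity, a sequence of the resulting signals converges to $X$ in law in $L^2_{\mathrm{loc}}$. Under this convergence $\Lambda$ is lower semicontinuous. The error $\delta$ is upper semicontinuous, since it is an infimum over bounded windows and the total variation bound above applies on each window.

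\smallskip
We first find many intervals on which the signal varies, but which are nearly flat at both ends. Put $\varepsilon=2^{-10}$ and $M=2^{17}$. For integers $4\le k\le M$, let
\begin{equation*}
F_{s,k}=\big\{V([0,2s])\le\varepsilon,\ V([(k-2)s,ks])\le\varepsilon,\ V([0,ks])>1\big\}.
\end{equation*}
A \emph{leaf} is an inactive dyadic interval with an active parent. Leaves of length $s$ have rate $2n_{2s}-n_s$, so their total rate is $\Lambda$. Number the dyadic intervals of length $s$ consecutively, with a given leaf at position $0$. The union of positions $-3,\ldots,3$ then has $V>1$.

Consider the leaves for which positions $4,\ldots,19$ are all active. Since leaves are inactive, an active interval lies in such a block for at most four leaves. These leaves therefore have rate at most $n_s/4$, and the same holds on the left. The remaining leaves have total rate at least $\Lambda/2$. Each has an inactive interval on either side, between $4$ and $19$ positions away. Divide each of these two intervals into $2^{10}$ equal parts. By superadditivity, one part of each has $V\le\varepsilon$. The interval spanned by the two parts realizes a translate of some $F_{s',k}$ with $s'=2^{-11}s$, and it arises from at most $39$ leaves. Hence
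\begin{equation}\label{eq:frames}
\Lambda\le C\sum_s\sum_{k=4}^M\PP(F_{s,k})/s.
\end{equation}

Next we define the analogue of the costs $d_n$. Let $\bar X_t=\EE(X_t|Y_{(-\infty,t]})$ and $\alpha_t(z)=\PP(Z_t=z|Y_{(-\infty,t]})/\mu(z)$, where $\mu$ is the law of $Z_0$. For $t<v$, put
\begin{equation*}
\Psi(t,v)=\int_t^v(X-\bar X)\,dB+\frac12\|X-\bar X\|_{[t,v]}^2+\log\alpha_t(Z_t)-\log\alpha_v(Z_v).
\end{equation*}
Bayes' rule (the Kallianpur--Striebel formula) says that the law of $Z_{[t,v]}$ given $Z_v$ and $Y_{(-\infty,v]}$ has density $e^{\Psi(t,v)}$ relative to its law given $Z_v$ alone. Further conditioning on the future of $(Z,Y)$ does not change the first of these laws. The functional $\Psi$ is additive over adjacent intervals, and $\EE\Psi(0,T)=\kappa T/2$. It follows that, as $t$ decreases, $e^{-\Psi(t,T)}$ is a supermartingale for the $\sigma$-algebras generated by $Y$ and $Z_{[t,\infty)}$.

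Let $K>1$, and let $N_T$ be the largest number of non-overlapping intervals $[t,v]\subset[0,T]$ that have rational endpoints and satisfy $\Psi(t,v)\ge K$. We claim that
\begin{equation}\label{eq:rises}
(K-1)\EE N_T\le\kappa T/2+1.
\end{equation}
It suffices to allow endpoints in a finite set containing $0$ and $T$. Let $t$ decrease from $T$ through this set, and stop each time $\Psi(t,T)$ is at least $K$ above its minimum since the previous stop. There are at least $N_T$ stops. By the maximal inequality for positive supermartingales, the largest subsequent drop below the value at the start, or at any stop, has conditional mean at most $1$. If the expected number of stops is $n$, then $\EE\Psi(0,T)\ge Kn-(n+1)$, which gives \eqref{eq:rises}.

Time reversal provides a second functional $\Psi'$ that also satisfies \eqref{eq:rises}. Here $e^{\Psi'(t,v)}$ is the density of the law of $Z_{[t,v]}$ given $Z_t$ and $Y_{[t,\infty)}$, relative to its law given $Z_t$.

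Call a dyadic interval $[a,a+s]$ \emph{costly} if $V([a,a+2s])<1/2\le V([a,a+Ms])$ and, for some rational $0<u\le s$, one of $\Psi(a,a+u)$ and $\Psi'(a,a+u)$ is at least $K$. Let $q_s$ be the probability that $[0,s]$ is costly. By monotonicity of $V$, a costly interval of length $s$ cannot contain one of length at most $s/M$. So costly intervals with $\log_2s$ in a fixed class modulo $17$ do not overlap. Letting $T\to\infty$ in \eqref{eq:rises} gives
\begin{equation}\label{eq:costly}
\sum_sq_s/s\le17\kappa/(K-1).
\end{equation}

\smallskip
The main step is the estimate
\begin{equation}\label{eq:onescale}
\PP(F_{s,k})\le Ce^{2K}s\delta+Cq_s.
\end{equation}
Write $F=F_{s,k}$, $w=ks$ and $W=[0,w]$, and put $\omega(v)=\|X_{\cdot+v}-X\|_{[0,w-v]}$. This function is continuous, with $\omega(0)=0$ and $\omega(v)\le k\,\omega(v/k)$. Moreover $V(W)=w^{-1}\int_0^w\omega(v)^2\,dv$. On $F$ we can therefore choose a rational $u\in(0,s]$, as a measurable function of $X|_W$, such that $1/(2M)<\omega(2u)<1/M$.

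Make the signal retrace a stretch of length $u$ at one end of $W$ or the other:
\begin{equation*}
X^{\mathrm L}_t=\begin{cases}X_{t+2u},&t<-u,\\X_{-t},&-u\le t<0,\\X_t,&t\ge0,\end{cases}
\qquad
X^{\mathrm R}_t=\begin{cases}X_t,&t\le w,\\X_{2w-t},&w<t\le w+u,\\X_{t-2u},&t>w+u.\end{cases}
\end{equation*}
Both equal $X$ on $W$. The signals $X^{\mathrm L}$ and $X^{\mathrm R}_{\cdot+2u}$ agree outside $[-u,w-u]$. Their squared distance is $\omega(2u)^2$ on $[0,w-2u]$, and at most $2\varepsilon$ on each of the two remaining intervals. Their observations are thus within $1/30$ in total variation.

Fix an optimal smoother $\hat X$ that commutes with translations, and say that an observation $y$ \emph{fails} if $\|\hat X(y)-X\|_W\ge1/(4M)$. Since $\omega(2u)>1/(2M)$, either $y$ fails or $y$ delayed by $2u$ fails. Let $\phi_{\mathrm L}$ be the probability that $F$ holds and an observation of $X^{\mathrm L}$ fails, and define $\phi_{\mathrm R}$ in the same way. We have shown that
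\begin{equation}\label{eq:fail}
\phi_{\mathrm L}+\phi_{\mathrm R}\ge\tfrac{29}{30}\PP(F).
\end{equation}

To bound $\phi_{\mathrm L}$, let $Z'$ agree with $Z$ up to time $0$. After time $0$, let it be a conditionally independent copy of $Z$ given $Z_0$ and $Y_{[0,\infty)}$. Put $X'=f(Z')$, and let $Y'$ be an observation of $X'$ with new noise. Then $(Z',Y')$ has the law of $(Z,Y)$, and $(Z',Y_{[0,\infty)})$ has the law of $(Z,Y_{[0,\infty)})$. By the Markov property, $\EE\|X-X'\|_W^2\le2w\delta$. So the event $\Gamma=\{\|X-X'\|_W^2\le\varepsilon\}$ has $\PP(\Gamma^c)\le2w\delta/\varepsilon$.

Form $\tilde Y$ by joining three pieces: $Y'_{(-\infty,u]}$, translated to end at time $-u$; a new observation of $X'|_{[0,u]}$ run backwards; and a new observation of $X|_{[0,\infty)}$. Given $Z$ and $Z'$, on $F\cap\Gamma$ this is an observation of a signal within distance $\sqrt{2\varepsilon}$ of $X^{\mathrm L}$. Hence
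\begin{equation}\label{eq:replace}
\phi_{\mathrm L}\le\PP(F,\ \Gamma,\ \tilde Y\text{ fails})+\tfrac1{30}\PP(F)+2w\delta/\varepsilon.
\end{equation}

Regard $u$ as a fixed rational for the moment. Let $\Psi_1$ be $\Psi'(0,u)$ evaluated at $(Z',Y_{[0,\infty)})$, and let $\Psi_2$ be $\Psi(0,u)$ evaluated at $(Z',Y')$. We claim that, for $G\ge0$,
\begin{equation}\label{eq:insertc}
\EE\big(e^{-\Psi_1-\Psi_2}G(\tilde Y,Z_{[0,\infty)})\big)\le\EE G(Y,Z_{[0,\infty)}).
\end{equation}
Weighting by $e^{-\Psi_1}$ cancels the density through which $Z'_{[0,u]}$ depends on $Y$. The weighted law is thus dominated by the law under which $(Y'_{(-\infty,u]},Z'_{[0,u]})$ keeps its distribution and $Z_{[0,\infty)}$ is a new run of the chain from $Z'_0$. Weighting this law by $e^{-\Psi_2}$ cancels the density through which $Z'_{[0,u]}$ depends on $Y'_{(-\infty,u]}$ given $Z'_u$. Under the resulting dominating law, reversibility makes $Z'_{[0,u]}$, read backwards, a new run of the chain from $Z'_u$. The three pieces then join to form an observation of the stationary chain, which proves \eqref{eq:insertc}.

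On $F\cap\Gamma$, the signal $X'$ satisfies $V([0,2s])\le4\varepsilon$ and $V([0,Ms])\ge(1-\sqrt\varepsilon)^2$. So the probability that $F\cap\Gamma$ holds and $\max(\Psi_1,\Psi_2)\ge K$ for the chosen $u$ is at most $2q_s$. Now apply \eqref{eq:insertc} with $G$ the indicator that $F$ holds, that the given rational $u$ is chosen, and that the observation fails. The choice of $u$ depends only on $X|_W$, so these events are disjoint for different $u$. Summing over $u$ gives
\begin{equation*}
\PP(F,\ \Gamma,\ \tilde Y\text{ fails})\le2q_s+e^{2K}\PP(Y\text{ fails})\le2q_s+16M^2e^{2K}w\delta.
\end{equation*}
With \eqref{eq:replace} this bounds $\phi_{\mathrm L}$. Time reversal gives the same bound for $\phi_{\mathrm R}$, and \eqref{eq:onescale} follows from \eqref{eq:fail}.

Finally, $F_{s,k}$ is empty unless $s>1/M$, and the scales $s>1/\delta$ contribute at most $C\delta$ to \eqref{eq:frames}. Applying \eqref{eq:onescale} at the remaining scales, and then \eqref{eq:costly}, gives
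\begin{equation*}
\Lambda\le Ce^{2K}\psi(\delta)+C\kappa/(K-1).
\end{equation*}
Since $\kappa\le C\Lambda<\infty$, a sufficiently large absolute $K$ makes the last term at most $\Lambda/2$. This establishes the second inequality of \eqref{eq:two}, and with it the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} B. D. O. Anderson and S. Chirarattananon, \emph{Smoothing as an improvement on filtering: a universal bound}, Electron. Lett. \textbf{7} (1971), 524--525.

\bibitem{Chigansky} P. Chigansky, \emph{The entropy rate of the binary symmetric channel in the rare transitions regime}, arXiv:cs/0602074.

\bibitem{CDDD} A. Cohen, W. Dahmen, I. Daubechies and R. DeVore, \emph{Tree approximation and optimal encoding}, Appl. Comput. Harmon. Anal. \textbf{11} (2001), 192--226.

\bibitem{Duncan} T. E. Duncan, \emph{On the calculation of mutual information}, SIAM J. Appl. Math. \textbf{19} (1970), 215--220.

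\bibitem{EV} A. van Enter and E. Verbitskiy, \emph{Erasure entropies and Gibbs measures}, arXiv:1001.3122.

\bibitem{FILS} J. Fr\"ohlich, R. Israel, E. H. Lieb and B. Simon, \emph{Phase transitions and reflection positivity. I}, Comm. Math. Phys. \textbf{62} (1978), 1--34.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory \textbf{51} (2005), 1261--1282.

\bibitem{KZ} R. Khasminskii and O. Zeitouni, \emph{Asymptotic filtering for finite state Markov chains}, Stochastic Process. Appl. \textbf{63} (1996), 1--10.

\bibitem{NOW} C. Nair, E. Ordentlich and T. Weissman, \emph{Asymptotic filtering and entropy rate of a hidden Markov process in the rare transitions regime}, Proc. IEEE Int. Symp. Inform. Theory, 2005.

\bibitem{OW} D. S. Ornstein and B. Weiss, \emph{Every transformation is bilaterally deterministic}, Israel J. Math. \textbf{21} (1975), 154--158.

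\bibitem{PQ} Y. Peres and A. Quas, \emph{Entropy rate for hidden Markov chains with rare transitions}, arXiv:1012.2086.

\bibitem{Saglam} M. Sa\u glam, \emph{Near log-convexity of measured heat in (discrete) time and consequences}, arXiv:1808.06717.

\bibitem{SAB} L. Shue, B. D. O. Anderson and F. De Bruyne, \emph{Asymptotic smoothing errors for hidden Markov models}, IEEE Trans. Signal Process. \textbf{48} (2000), 3289--3302.

\bibitem{SSBC} S. Still, D. A. Sivak, A. J. Bell and G. E. Crooks, \emph{Thermodynamics of prediction}, Phys. Rev. Lett. \textbf{109} (2012), 120604.

\bibitem{VW} S. Verd\'u and T. Weissman, \emph{The information lost in erasures}, IEEE Trans. Inform. Theory \textbf{54} (2008), 5030--5058.

\bibitem{Yao} Y.-C. Yao, \emph{Estimation of noisy telegraph processes: nonlinear filtering versus nonlinear smoothing}, IEEE Trans. Inform. Theory \textbf{31} (1985), 444--446.

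\end{thebibliography}

\end{document}
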